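# Dimension-Free Controllable Accuracy: Sharp Bounds on Weighted Gradient and Hessian Learning for Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learning methods for black-box optimization fit a Taylor model to function values in a ball of radius $\varepsilon$. Kfir et al. (2025) added evolutionary weights and a Hessian correction to this fit. They analyzed the two additions separately, obtaining gradient errors of order $nK\varepsilon$ and $n\varepsilon^2$, where $n$ is the dimension and $K$ is the ratio of the largest to the smallest weight. We prove that the combined estimator has error $O(K^{2/5}\varepsilon^2)$ for arbitrary weights, with no dependence on the dimension, and that the exponent $2/5$ is optimal. Without the Hessian correction, the worst-case error is of order $\sqrt n\,K^{1/3}\varepsilon$ for $K\ge2$. Corrections of order three or more also depend on the dimension, so the second order is the only dimension-free one on the ball. Sampling on concentric spheres restores a dimension-free bound at every order. We also give dimension-free guarantees for jointly learned gradient fields and for finite samples with data-dependent weights.

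## 1 Introduction

In black-box optimization (BBO), an objective can be evaluated but its derivatives are unavailable. Explicit Gradient Learning (EGL) obtains a descent direction by minimizing a first-order Taylor residual over a ball (Sarafian et al. 2020). Its convergence theory rests on *controllable accuracy*: the gradient error is at most a constant times a power of the radius.

Kfir et al. (2025) extended EGL in two ways. EvoGrad weights the residual by a search distribution, and HGrad adds a Hessian term. Their accuracy constants for both methods grow linearly with the dimension, while their applications have up to about 200,000 variables. They give no accuracy theorem for the combined objective, EvoGrad².

We obtain four improvements:

- **Dimension-Free Accuracy:** The combined objective has second-order accuracy with a constant independent of $n$. The weights need no smoothness or symmetry and may depend on the objective.
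- **Sharpness:** We prove matching lower bounds for the first-order gradient, the second-order gradient and the Hessian (Table 1).
- **All Orders:** We determine the dependence on $n$ at every order and give a sampling region that removes it.
- **Learned Models:** Dimension-free bounds persist when one vector field is fitted at many points, and when the integral is replaced by finitely many samples.

| Accuracy constant | Kfir et al. (2025) | This paper |
|---|---|---|
| Weighted first-order gradient | $O(nK)$ | $\Theta\big(1+\sqrt n\,(K^{1/3}-1)\big)$ |
| Unweighted second-order gradient | $n/2$ | below $1/2$, with limit $1/2$ |
| Weighted second-order gradient | none | $\Theta(K^{2/5})$ |
| Hessian, Frobenius norm | $n^2/6$, unweighted | $\Theta(\sqrt n\,K^{2/5})$ |

*Table 1: In the last two rows, the upper bounds hold for all $n$ and $K$, and the lower bounds hold for $K\le n^{5/2}$.*

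**Related works:** Dimension-free bias is known for symmetric estimators. The divergence theorem expresses a spherical estimator as an average of true gradients (Flaxman et al. 2005), which leads to the bounds of Berahas et al. (2022) and Feng and Wang (2022). Our unweighted gradient bound uses the same argument, and we include it only for comparison. Higher orders are reached with kernels (Akhavan et al. 2024) or with finite differences at several radii along random frames (Loginov et al. 2026). The latter work also uses the spherical Poincaré inequality. These estimators rely on cancellation between symmetric directions, which evolutionary weights deliberately break.

For regression models, Conn et al. (2008) bound the error through the poisedness of the sample set. Billups et al. (2013) extend that theory to weighted regression. Here we determine the worst case over all weights of a given ratio.

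Reweighting is also a form of covariate shift. For general model classes, it can multiply the squared misspecification error by the density ratio (Amortila et al. 2024), which corresponds to a factor $\sqrt K$ here. Kalavasis et al. (2024) use the Carbery–Wright inequality to transfer polynomial norms between measures, and the first half of our Lemma A.1 is their inequality. The exponents $1/3$ and $2/5$ require a further argument, which controls the non-polynomial residual on the set where the fitted polynomial is small.

**Outline:** Section 2 defines the estimators. Section 3 treats weights alone, and Section 4 gives the main theorem. Section 5 covers higher orders, Section 6 covers learned fields and finite samples, and Section 7 concludes. All proofs are in the appendix.

## 2 Background

**Notation:** Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $B_\varepsilon(x)$ is the closed ball of radius $\varepsilon$ about $x$. We write $B=B_1(0)$, and $U$ for the uniform probability measure on $B$. The positive constants $c,C$ may change between occurrences and depend only on the order $p$ of the model. In particular, they are absolute for $p\le2$. The symbol $\asymp$ denotes equality up to such constants.

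**Smoothness:** A function is *$(p,L)$-smooth* if it is $C^p$ and $D^pf$ is $L$-Lipschitz in operator norm. The proofs of Kfir et al. use the Taylor remainder bound $k_g|\tau|^{p+1}/(p+1)!$ for $p=1,2$. Our assumption is the standard one that gives this bound, with $k_g=L$.

**Weights:** A measurable weight $W$ has *ratio at most $K$* if $0<W_{\min}\le W\le KW_{\min}$ on the sampling region. An example is a CMA-ES Gaussian density (Hansen 2016) with a positive floor, as used by Kfir et al.

**Gradient Learning:** Let $\mathcal P_p$ be the space of polynomials of degree at most $p$ that vanish at the origin. Define

$$
P^*=\operatorname*{arg\,min}_{P\in\mathcal P_p}\int_{B_\varepsilon(0)}W(x+\tau)\,\big(f(x)-f(x+\tau)+P(\tau)\big)^2\,d\tau, \tag{1}
$$

and set $g^{(p)}_\varepsilon(x)=\nabla P^*(0)$. For $p=2$, also set $H_\varepsilon(x)=\nabla^2P^*(0)$.

The case $p=1$ is EvoGrad. At a fixed point $x$, the value and Jacobian of a vector field can be chosen freely. Hence $p=2$ with constant weight is HGrad, and $p=2$ with general weight is the integral objective of EvoGrad².

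**Accuracy Constant:** We let $\kappa_p(n,K)$ be the smallest number such that

$$
|g^{(p)}_\varepsilon(x)-\nabla f(x)|\le\kappa_p(n,K)\,L\varepsilon^p
$$

for every $f$ that is $(p,L)$-smooth on $B_\varepsilon(x)$ and every weight of ratio at most $K$. It is nondecreasing in $K$.

## 3 Accuracy with Evolutionary Weights

We first determine the accuracy of the weighted linear model.

**Theorem 3.1** (Sharp First-Order Accuracy). *For all $n\ge2$ and $K\ge1$,*

$$
\kappa_1(n,K)\asymp1+\sqrt n\,(K^{1/3}-1).
$$

The second term is already attained by $f(x)=|x|^2/2$ with a Gaussian weight plus a floor. Most of a high-dimensional ball lies near its boundary, so the Taylor remainder of this function is nearly constant. A linear model through the origin cannot represent a constant. Under asymmetric weights, it compensates with a spurious slope.

## 4 Accuracy with Weights and Hessian Corrections

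The quadratic model contains $|\tau|^2$. This term is nearly constant on most of the ball and has zero gradient at the center, so it can absorb the mean of the remainder at no cost. Concentration of measure makes what is left smaller by a factor $\sqrt n$.

**Theorem 4.1** (Dimension-Free Controllable Accuracy). *Let $f$ be $(2,L)$-smooth on $B_\varepsilon(x)$, and let $W$ have ratio at most $K$. Then*

$$
|g^{(2)}_\varepsilon(x)-\nabla f(x)|\le\min\{\sqrt K,\ CK^{2/5}\}\,L\varepsilon^2,
$$

$$
\|H_\varepsilon(x)-\nabla^2f(x)\|_F\le C\sqrt n\,K^{2/5}L\varepsilon .
$$

*Both bounds are attained up to an absolute factor whenever $1\le K\le n^{5/2}$. In particular, $\sup_n\kappa_2(n,K)\asymp K^{2/5}$. For constant weights,*

$$
\frac{n-2}{2(n+4)}\le\kappa_2(n,1)\le\frac n{2(n+4)}.
$$

The weighted analysis of Kfir et al. requires a positive floor. The next result removes that requirement and also covers sharply peaked weights.

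**Theorem 4.2** (Accuracy without a Floor). *Let $f$ be as above. Let $W\ge0$ be bounded, with mean $\overline W>0$ on $B_\varepsilon(x)$, and put $M=\sup W/\overline W$. Then*

$$
|g^{(2)}_\varepsilon(x)-\nabla f(x)|\le C\min\Big\{M^2,\ \sqrt{(\overline W/\inf W)\log(2M)}\Big\}\,L\varepsilon^2,
$$

*where the second entry is infinite if $\inf W=0$.*

For example, if the floor carries half of the total weight, the constant is $O(\sqrt{\log(2K)})$.

## 5 Higher-Order Corrections

Further Taylor terms improve the power of $\varepsilon$, but they bring back the dimension.

**Theorem 5.1** (Higher Orders on the Ball). *Let $p\ge3$ and $s=\lceil p/2\rceil$. For all $n\ge2$ and $K>1$,*

$$
c\min\{1,K-1\}\,n^{s-1}\le\kappa_p(n,K)\le CK^{p/(2p+1)}\,n^{s-1}.
$$

Together with Theorems 3.1 and 4.1, this shows that **for every fixed $K>1$, the constant $\kappa_p(n,K)$ is bounded in $n$ if and only if $p=2$.**

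The obstruction is the polynomial $y_1(1-|y|^2)^{s-1}$, which has unit gradient at the center but is very small on most of $B$. Sampling at several separated radii detects it. For any $p\ge1$, put $s=\lceil p/2\rceil$ and

$$
\mathcal P_p^+=\mathcal P_p+\mathbb R\,|\tau|^{2s}.
$$

This equals $\mathcal P_p$ for even $p$ and has one extra coefficient for odd $p$.

**Theorem 5.2** (Dimension-Free Accuracy at Every Order). *In (1), replace $\mathcal P_p$ by $\mathcal P_p^+$. Replace $d\tau$ by the average of the uniform probability measures on the spheres of radii $\varepsilon\sqrt{i/s}$, $i=1,\dots,s$. If $f$ is $(p,L)$-smooth on $B_\varepsilon(x)$ and $W$ has ratio at most $K$, then every minimizer satisfies*

$$
|\nabla P^*(0)-\nabla f(x)|\le\frac{s(2^s-1)}{p!}\sqrt{2K}\,L\varepsilon^p\le\sqrt{2K}\,L\varepsilon^p .
$$

## 6 Learned Fields and Finite Budgets

In practice, one field $g$ is trained at many points, so its Jacobian $J_g$ can no longer be chosen independently of its values. For a probability measure $\rho$ on $\mathbb R^n$, define

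$$
\mathcal R_{g,x}(\tau)=f(x)-f(x+\tau)+g(x)^\top\tau+\tfrac12\tau^\top J_g(x)\tau,
$$

$$
\mathcal L(g)=\iint W(x+\varepsilon y)\,\mathcal R_{g,x}(\varepsilon y)^2\,dU(y)\,d\rho(x).
$$

**Theorem 6.1** (Accuracy of a Learned Field). *Let $f$ be $(2,L)$-smooth on $\mathbb R^n$, and let $1\le W\le K$. If a $C^1$ field $g$ is within $\eta$ of the infimum of $\mathcal L$ over all $C^1$ fields, then*

$$
\Big(\int|g-\nabla f|^2\,d\rho\Big)^{1/2}\le3\sqrt K\,L\varepsilon^2+\frac{\sqrt{(n+2)\eta}}{\varepsilon}.
$$

Evolutionary weights are computed from the same samples as the model. Our finite-sample bound therefore holds for all weights simultaneously.

**Theorem 6.2** (Accuracy from Finitely Many Samples). *Let $p\in\{1,2\}$, $0<\beta<1$, and let $f$ be $(p,L)$-smooth on $B_\varepsilon(x)$. Draw $N\ge C(n^p+\log(1/\beta))$ independent uniform points $\tau_i\in B_\varepsilon(0)$. With probability at least $1-\beta$, the following holds for all weights $w_i\in[1,K]$ and all errors $|\zeta_i|\le\delta$. The minimizer $\widehat P\in\mathcal P_p^+$ of*

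$$
\sum_{i=1}^N w_i\big(f(x+\tau_i)-f(x)+\zeta_i-P(\tau_i)\big)^2
$$

*satisfies*

$$
|\nabla\widehat P(0)-\nabla f(x)|\le C\sqrt K\,\big(L\varepsilon^p+\sqrt n\,\delta/\varepsilon\big).
$$

For $p=1$ and exact evaluations, adding one coefficient to EvoGrad thus removes the factor $\sqrt n$ of Theorem 3.1, using $O(n)$ samples.

## 7 Conclusion

The Hessian correction makes weighted gradient learning accurate uniformly in the dimension, with an optimal constant of order $K^{2/5}$. No other order is dimension-free on the ball, while every order is dimension-free on suitable concentric spheres. Corollary A.6 gives the resulting convergence guarantee for non-convex objectives.

We have not determined the exact order of $\kappa_2$ for $K>n^{5/2}$, or the optimal dependence on $K$ in Sections 5 and 6. Our results concern minimizers and near-minimizers of the loss. The training dynamics with a detached Jacobian, which Kfir et al. use in their implementation, need a separate analysis.

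## Appendix A: Theoretical Analysis

### A.1 Normalization and Tools

Unless stated otherwise, $\mathbb E$ averages over $y\sim U$, and $\|\cdot\|$ is the $L^2(U)$ norm. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\sigma$ for the uniform probability measure on the unit sphere.

**Normalization:** View $W$ as a function of $y=\tau/\varepsilon$, scaled so that $1\le W\le K$ when its ratio is at most $K$. Let $\Pi_W$ be the orthogonal projection onto $\mathcal P_p$ for the inner product $\mathbb E[W\phi\psi]$. With $T_p$ the Taylor polynomial of $f(x+\cdot)$ of degree $p$, put

$$
R(y)=\frac{f(x+\varepsilon y)-T_p(\varepsilon y)}{L\varepsilon^{p+1}}.
$$

This function is $(p,1)$-smooth on $B$, and its derivatives of orders $0,\dots,p$ vanish at the origin. We call any such function a *remainder*. Every remainder arises in this way and satisfies

$$
\|D^kR(y)\|_{\rm op}\le\frac{|y|^{p+1-k}}{(p+1-k)!}\qquad(0\le k\le p).
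$$

Since the fit reproduces $T_p-f(x)$, we have

$$
g^{(p)}_\varepsilon-\nabla f=L\varepsilon^p\,\nabla(\Pi_WR)(0),\qquad H_\varepsilon-\nabla^2f=L\varepsilon\,\nabla^2(\Pi_WR)(0), \tag{2}
$$

the second identity being for $p=2$. Define the centered remainder by

$$
r=R-a|y|^2,\qquad a=\frac{\mathbb ER}{\mathbb E|y|^2}. \tag{3}
$$

Then $\mathbb Er=0$ and $|a|\le1/(p+1)!$. Both $r$ and $\nabla r$ are $2$-Lipschitz. For $p=2$, the function $r$ is $\frac56$-Lipschitz.

**Cited results:** We use three classical facts.

- **(F1)** (See Ledoux 2001.) A mean-zero $1$-Lipschitz function $\phi$ on the unit sphere of $\mathbb R^m$, $m\ge2$, satisfies $\int\phi^2d\sigma\le1/(m-1)$ and $\int e^{cm\phi^2}d\sigma\le2$. The measure $U$ is a coordinate projection of the spherical measure in $\mathbb R^{n+2}$. Hence a mean-zero $1$-Lipschitz function on $B$ satisfies $\|\phi\|^2\le1/(n+1)$ and $\mathbb Ee^{cn\phi^2}\le2$.
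- **(F2)** (Carbery and Wright 2001, Theorem 8.) If a probability measure $\mu$ has a log-concave density and $Q\ne0$ is a polynomial of degree at most $d$, then $\mu(|Q|\le t\|Q\|_\mu)\le C_0d\,t^{1/d}$ for all $t>0$, with $C_0$ absolute.
- **(F3)** (Banach 1938.) A homogeneous polynomial $h$ of degree $k$ satisfies $\|D^kh\|_{\rm op}=k!\max_B|h|$. In particular, it is $k\max_B|h|$-Lipschitz on $B$.

**Elementary formulas:** The second and fourth moments of $U$ give, for symmetric $A$,

$$
\big\|b^\top y+\tfrac12y^\top Ay\big\|^2=\frac{|b|^2}{n+2}+\frac{2\|A\|_F^2+(\operatorname{tr}A)^2}{4(n+2)(n+4)}. \tag{4}
$$

The variable $\mathcal E=-n\log|y|$ is standard exponential, and

$$
0\le n(1-|y|^2)\le2\mathcal E. \tag{5}
$$

Let $V$ have density $\frac{n+2}2(1-|y|^2)$ with respect to $U$. It is rotation invariant, with $\mathbb E|V|^2=n/(n+4)$. Integration by parts gives

$$
(n+2)\,\mathbb E[y\,\phi(y)]=\mathbb E\nabla\phi(V). \tag{6}
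$$

For $p\le2$ and $W=1$, the left side equals $\nabla(\Pi_1\phi)(0)$, because odd and even functions are orthogonal.

Finally, $z=\sqrt n\,y_1$ has density $\varphi(z)=c_n(1-z^2/n)_+^{(n-1)/2}$ with $c_n\asymp1$. Thus $\varphi\le C$ everywhere and $\varphi\ge c$ on $[-1,1]$. If $n\ge8$, then $\varphi\ge c$ on $[-2,2]$. Also, $\mathbb Ez^2\le1$ and $\mathbb Ez^4\le3$.

### A.2 Stability under Reweighting

**Lemma A.1.** *Let $\mu$ be as in (F2), and let $Q,Q'$ have degree at most $d\le p+1$. If $0\le w\le1$ and $v=\int w\,d\mu$, then*

$$
\int wQ^2\,d\mu\ge c\,v^{2d+1}\|Q\|_\mu^2,\qquad\int|QQ'|\,d\mu\ge c\,\|Q\|_\mu\|Q'\|_\mu .
$$

*Proof.* We may assume that $v>0$ and that both polynomials are nonzero. By (F2), the set $\{|Q|\le cv^d\|Q\|_\mu\}$ has measure at most $v/2$. The integral of $w$ over its complement is therefore at least $v/2$, which gives the first inequality.

For the second, each of $|Q|$ and $|Q'|$ exceeds $c$ times its norm on a set of measure at least $3/4$. These two sets overlap in measure at least $1/2$. ∎

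The next lemma shows that a smooth residual has little energy on the set where a large polynomial is small.

**Lemma A.2.** *Suppose that $\mathbb E\phi=0$ and that $\phi$ and $\nabla\phi$ are $1$-Lipschitz on $B$. Then $\xi=\sqrt n\,\phi$ satisfies*

$$
\mathbb E\big[\xi^2\,\mathbf 1\{|P|\le2|\xi|\}\big]\le C\|P\|^{-1/p}\quad\text{for all nonzero }P\in\mathcal P_p. \tag{7}
$$

*Proof.* On $B$, define

$$
\psi_\pm=\exp\big(\pm\xi/2+n(1-|y|^2)/4\big),\qquad Z_\pm=\mathbb E\psi_\pm,\qquad d\mu_\pm=Z_\pm^{-1}\psi_\pm\,dU.
$$

The functions $\pm\phi-|y|^2/2$ are concave and $n\ge\sqrt n$, so both measures $\mu_\pm$ are log-concave. Hölder's inequality, (F1) and (5) give

$$
Z_\pm\le(\mathbb Ee^{2|\xi|})^{1/4}(\mathbb Ee^{2\mathcal E/3})^{3/4}\le C.
$$

By (F1), $\|\xi\|\le1$, so $\{|\xi|\le2\}$ has $U$-measure at least $3/4$. On this set, $\psi_\pm\ge e^{-1}$. Lemma A.1, applied to $U$ and the indicator of this set, now gives $\|P\|_{\mu_\pm}\ge c\|P\|$.

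Since $e^{|\xi|/2}\le\psi_++\psi_-$, applying (F2) to $\mu_\pm$ yields

$$
\mathbb E\big[e^{|\xi|/2}\mathbf 1\{|P|\le t\}\big]\le\sum_\pm Z_\pm\,\mu_\pm(|P|\le t)\le C(t/\|P\|)^{1/p}.
$$

Split the left side of (7) according to $k-1\le|\xi|<k$. It is at most

$$
\sum_{k\ge1}k^2e^{-(k-1)/2}\,C(2k/\|P\|)^{1/p}\le C\|P\|^{-1/p}.\qquad∎
$$

**Lemma A.3.** *If a bounded function $\xi$ satisfies (7), then*

$$
\|\Pi_W\xi\|\le CK^{p/(2p+1)}.
$$

*For any bounded $W\ge0$ with $\mathbb EW>0$, we also have $\|\Pi_W\xi\|\le CM^p$, where $M=\sup W/\mathbb EW$.*

*Proof.* Let $P=\Pi_W\xi$, which we may assume is nonzero. Orthogonality gives $\mathbb E[WP^2]=\mathbb E[WP\xi]$. Pointwise, we have $2P\xi-P^2\le\xi^2\mathbf 1\{|P|\le2|\xi|\}$. Hence

$$
\mathbb E[WP^2]=\mathbb E[W(2P\xi-P^2)]\le C(\sup W)\,\|P\|^{-1/p}.
$$

If $1\le W\le K$, this gives $\|P\|^{2+1/p}\le CK$. In general, Lemma A.1 with $w=W/\sup W$ gives $\|P\|^{2+1/p}\le CM^{2p+1}$. ∎

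For $p\ge2$, the polynomial $|y|^2$ belongs to $\mathcal P_p$. Applying the last two lemmas with $\phi=r/2$, we obtain

$$
\Pi_WR=a|y|^2+\Pi_Wr,\qquad\|\Pi_Wr\|\le\frac C{\sqrt n}\min\{K^{p/(2p+1)},\ M^p\}. \tag{8}
$$

### A.3 Worst-Case Weights and Objectives

For a convex body $S\subseteq B$, write $\mathbb E_S$ and $\|\cdot\|_S$ for the mean and $L^2$ norm under the uniform probability measure on $S$.

**Lemma A.4.** *There is $c_*>0$, depending only on $p$, with the following property. Let $R$ be a polynomial of degree $p+1$ that is orthogonal to $\mathcal P_p$ under the uniform measures on both $B$ and $S$. If $P\in\mathcal P_p$ satisfies*

$$
\|P\|_S\le c_*\|R\|_S,\qquad\|P\|\le c_*(K-1)\,U(S)^{p+1}\|R\|_S,
$$

*then $P=\Pi_WR$ for some weight $1\le W\le K$.*

*Proof.* Put $F=R-P$ and let $Q\in\mathcal P_p$. Orthogonality on $S$ and Lemma A.1 give

$$
\mathbb E_S(RQ)_+=\tfrac12\mathbb E_S|RQ|\ge c\|R\|_S\|Q\|_S.
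$$

Since $\mathbb E_S|PQ|\le c_*\|R\|_S\|Q\|_S$, a sufficiently small $c_*$ gives $\mathbb E_S(FQ)_+\ge c\|R\|_S\|Q\|_S$. Lemma A.1 with $w=\mathbf 1_S$ also gives $\|Q\|_S\ge c\,U(S)^p\|Q\|$. Decreasing $c_*$ if necessary, we conclude that

$$
(K-1)\,\mathbb E(FQ)_+\ge c(K-1)U(S)^{p+1}\|R\|_S\|Q\|\ge\|P\|\|Q\|\ge|\mathbb E[FQ]|.
$$

The last step uses $\mathbb E[RQ]=0$. Thus, for every $Q\in\mathcal P_p$,

$$
\max_{1\le W\le K}\mathbb E[WFQ]=\mathbb E[FQ]+(K-1)\,\mathbb E(FQ)_+\ge0.
$$

The admissible weights form a convex, weakly compact subset of $L^2(U)$. The functionals $Q\mapsto\mathbb E[WFQ]$ therefore form a compact convex subset of the dual of $\mathcal P_p$. By the last display, no $Q$ strictly separates this set from zero, so it contains zero. For the corresponding weight, $R-P$ is orthogonal to $\mathcal P_p$. ∎

The objectives in our lower bounds come from the standard random polynomial argument of Kahane, Salem and Zygmund.

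**Lemma A.5.** *For $m\ge2$ and $k=p+1$, there is a homogeneous harmonic polynomial $h$ of degree $k$ on $\mathbb R^m$ with $\|D^kh\|_{\rm op}=1$ and $\|h\|_\sigma\ge c/\sqrt m$.*

*Proof.* Let $Y_1,\dots,Y_D$ be an $L^2(\sigma)$-orthonormal basis of the homogeneous harmonic polynomials of degree $k$. Set $h=D^{-1/2}\sum_i\gamma_iY_i$ with independent standard Gaussians $\gamma_i$. By rotation invariance, $\sum_iY_i^2=D$ on the sphere. Each value of $h$ there is thus standard Gaussian, and $\mathbb E_\gamma\|h\|_\sigma^2=1$.

Take a $1/(2k)$-net of the sphere with at most $(1+4k)^m$ points. By (F3), the maximum of $|h|$ on the sphere is at most twice its maximum on the net. The Gaussian tail bound and a union bound give $\mathbb E_\gamma\max h^2\le Cm$. Some nonzero realization therefore satisfies $\max h^2\le Cm\|h\|_\sigma^2$. Rescale it using (F3). ∎

Such an $h$ is orthogonal to every polynomial of lower degree on each sphere centered at the origin.

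### A.4 Evolutionary Gradient Accuracy

*Proof of Theorem 3.1.* **Upper bound.** Here $|R|\le1/2$, so (F2) shows that $\xi=R$ satisfies (7) with $p=1$. Lemma A.3 and (4) give $\kappa_1\le C\sqrt nK^{1/3}$. This suffices for $K\ge2$.

For $K\le2$, put $D=\Pi_WR-\Pi_1R$. The two orthogonality relations give

$$
\|D\|^2\le\mathbb E[WD^2]=\mathbb E[(W-1)D(R-\Pi_1R)]\le(K-1)\|D\|\,\|R\|.
$$

By (6), $|\nabla(\Pi_1R)(0)|\le1$. Hence $\kappa_1\le1+\frac12\sqrt{n+2}\,(K-1)$, and $K-1\asymp K^{1/3}-1$ in this range.

**Lower bound.** By (F3), $R=y_1|y|^2/6$ is a remainder for both $p=1$ and $p=2$. Formula (6) gives

$$
\kappa_p(n,1)\ge\frac{n+2}{6(n+4)}\ge\frac19\qquad(p=1,2). \tag{9}
$$

Next take $R=|y|^2/2$, $\theta=K^{-1/3}$, and

$$
W=1+(K-1)e^{-(z-\theta)^2/(2\theta^2)}.
$$

By symmetry in the other coordinates, $\Pi_WR=by_1$ with $b=\sqrt n\,\mathbb E[WzR]/\mathbb E[Wz^2]$. The denominator is at most $1+CK\theta^3\le C$.

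The conditional mean

$$
m(z)=\mathbb E[R\mid z]=\frac12\Big(y_1^2+\frac{n-1}{n+1}(1-y_1^2)\Big)
$$

is even and at least $1/6$. Therefore

$$
\mathbb E[WzR]=(K-1)\int_0^{\sqrt n} z\Big(e^{-\frac{(z-\theta)^2}{2\theta^2}}-e^{-\frac{(z+\theta)^2}{2\theta^2}}\Big)m(z)\varphi(z)\,dz\ge c(K-1)\theta^2,
$$

where we restricted the nonnegative integrand to $[0,\theta]$. Thus

$$
b\ge c\sqrt n\,(K-1)K^{-2/3}\ge c\sqrt n\,(K^{1/3}-1).
$$

Together with (9), this proves the theorem. ∎

The Gaussian in this example is flat in $y_2,\dots,y_n$. By dominated convergence, sufficiently large finite variances in those coordinates give the same order.

### A.5 Accuracy with Hessian Corrections

*Proof of Theorem 4.1.* **Upper bounds.** By (8), $\|\Pi_Wr\|\le CK^{2/5}/\sqrt n$. The term $a|y|^2$ has zero gradient at the origin, and its Hessian has Frobenius norm at most $\sqrt n/3$. Formula (4) gives

$$
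|\nabla(\Pi_WR)(0)|\le CK^{2/5},\qquad\|\nabla^2(\Pi_WR)(0)\|_F\le C\sqrt nK^{2/5}.
$$

Since $\Pi_W$ contracts the weighted norm, we also have $\|\Pi_Wr\|\le\sqrt K\|r\|$. By (F1) and (4),

$$
|\nabla(\Pi_WR)(0)|\le\frac56\sqrt{\frac{n+2}{n+1}}\sqrt K\le\sqrt K.
$$

The stated upper bounds follow from (2).

**Constant weights.** Formula (6) and $|\nabla R(y)|\le|y|^2/2$ give $\kappa_2(n,1)\le n/(2(n+4))$.

For the reverse bound, take $R=(3y_1|y|^2-4y_1^3)/6$. Since $|3t-4t^3|\le1$ on $[-1,1]$, (F3) shows that $R$ is a remainder. We have $\partial_1R=|y|^2/2-y_1^2$, whose mean under $V$ is $(n-2)/(2(n+4))$.

**Lower bounds for $n\ge8$ and $2\le K\le n^{5/2}$.** Put $\theta=K^{-1/5}$, so that $1/n\le\theta^2\le1$. Define

$$
S=\{y\in B:|z-1|\le\theta\},\qquad R(y)=h(y_2,\dots,y_n),
$$

where $h$ is the cubic of Lemma A.5 in $n-1$ variables. Then $R$ is a remainder and $U(S)\ge c\theta$.

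For fixed $y_1$, the sections of $B$ and $S$ are centered balls. Hence $R$ is orthogonal to $\mathcal P_2$ on both sets. The sections of $S$ have squared radius at least $1-4/n\ge1/2$, so

$$
\|R\|_S^2\ge\frac18\cdot\frac{n-1}{n+5}\,\|h\|_\sigma^2\ge\frac cn.
$$

Now consider

$$
q(y)=(z-1)^2-(1-|y|^2).
$$

It vanishes at the origin, so $q\in\mathcal P_2$. Moreover,

$$
|\nabla q(0)|=2\sqrt n,\qquad\partial_1^2q=2n+2,\qquad\|q\|\le C.
$$

Applying (5) on each $(n-1)$-dimensional section gives $\|q\|_S\le\theta^2+C/n\le C\theta^2$.

Let $P=\gamma n^{-1/2}\theta^{-2}q$, with $\gamma>0$ a small absolute constant. The first condition of Lemma A.4 holds because $\|P\|_S\le C\gamma n^{-1/2}$. The second holds because

$$
\|P\|\le C\gamma n^{-1/2}\theta^{-2},\qquad(K-1)\theta^3\ge\tfrac12\theta^{-2}.
$$

Thus $P=\Pi_WR$ for an admissible weight, and

$$
|\nabla P(0)|=2\gamma K^{2/5},\qquad\|\nabla^2P\|_F\ge2\gamma\sqrt nK^{2/5}.
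$$

**Remaining cases.** If $K<2$, or if $n<8$ and $K\le n^{5/2}$, then $K$ is bounded by an absolute constant, so examples with $W=1$ suffice. The gradient bound is (9).

For the Hessian, $R=c|y|^3$ is a remainder for a small absolute $c$. By rotation invariance, $\Pi_1R=c\frac{n+4}{n+5}|y|^2$, whose Hessian has Frobenius norm at least $c\sqrt n$. ∎

*Proof of Theorem 4.2.* The fit is unique because a nonzero polynomial vanishes only on a null set. The bound $CM^2$ follows from (8) and (4).

For the other bound, apply Jensen's inequality under the probability density $W/\overline W$, followed by (F1):

$$
\exp\big(cn\,\mathbb E[Wr^2]/\overline W\big)\le M\,\mathbb Ee^{cnr^2}\le2M.
$$

Hence

$$
(\inf W)\|\Pi_Wr\|^2\le\mathbb E[Wr^2]\le C\overline W\log(2M)/n.
$$

Conclude using the decomposition in (8) and formula (4). ∎

### A.6 Higher-Order Accuracy

Let $s=\lceil p/2\rceil$, $Q\in\mathcal P_p^+$, and let $v$ be a unit vector. Define

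$$
G(t^2)=\frac nt\int(v^\top\omega)\,Q(t\omega)\,d\sigma(\omega).
$$

Only the odd homogeneous parts of $Q$ contribute, so $G$ is a polynomial of degree at most $s-1$. The identity $\int\omega\omega^\top d\sigma=I/n$ and Cauchy–Schwarz give

$$
G(0)=v^\top\nabla Q(0),\qquad t^2G(t^2)^2\le n\int Q(t\omega)^2\,d\sigma(\omega). \tag{10}
$$

*Proof of Theorem 5.1.* **Upper bound.** The variable $u=|y|^2$ has density $\frac n2u^{n/2-1}$. On $[1-1/n,1]$, this density is at least $n/4$ and $u\ge1/2$. Integrating (10) gives

$$
\int_0^1G(1-t/n)^2\,dt\le8n\|Q\|^2.
$$

All norms on univariate polynomials of degree at most $s-1$ are equivalent. The coefficients of $t\mapsto G(1-t/n)$ are therefore at most $C\sqrt n\|Q\|$ in absolute value. Evaluating at $t=n$ and maximizing over $v$ gives

$$
|\nabla Q(0)|\le Cn^{s-1/2}\|Q\|.
$$

Apply this to $Q=\Pi_Wr$ and use (8).

**Lower bound.** Take $R=h$ from Lemma A.5 with $m=n$. It is a remainder, it is orthogonal to $\mathcal P_p$, and

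$$
\|R\|^2=\frac n{n+2p+2}\|h\|_\sigma^2\ge\frac cn.
$$

The polynomial $q=y_1(1-|y|^2)^{s-1}$ lies in $\mathcal P_p$ and has $|\nabla q(0)|=1$. Averaging over directions and using (5) gives $\|q\|\le Cn^{-s+1/2}$. Lemma A.4 with $S=B$ therefore realizes

$$
P=c\min\{1,K-1\}\,n^{s-1}q
$$

as $\Pi_WR$ for an admissible weight. ∎

*Proof of Theorem 5.2.* Use the normalization of A.1, and let $\nu$ be the sampling measure, with radii $t_i=\sqrt{i/s}$. Choose a univariate polynomial $A$ of degree at most $s$ such that

$$
A(0)=0,\qquad A(t_i^2)=\int R(t_i\omega)\,d\sigma(\omega)\quad(i=1,\dots,s).
$$

Then $A(|y|^2)$ belongs to $\mathcal P_p^+$ and has zero gradient at the origin. Since $R$ is $1/p!$-Lipschitz, applying (F1) on each sphere gives

$$
\|R-A(|y|^2)\|_\nu\le\frac1{p!\sqrt{n-1}}.
$$

Write any weighted fit of $R$ as $A(|y|^2)+Q$. Then $Q$ is a weighted fit of $R-A(|y|^2)$, so $\|Q\|_\nu\le\sqrt K/(p!\sqrt{n-1})$.

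Each sphere has $\nu$-mass $1/s$ and $t_i^2\ge1/s$. Thus (10) gives $|G(i/s)|\le s\sqrt n\|Q\|_\nu$. The $s$-th finite difference of $G$ vanishes, so

$$
|G(0)|=\Big|\sum_{i=1}^s(-1)^{i-1}\binom siG(i/s)\Big|\le s(2^s-1)\sqrt n\,\|Q\|_\nu.
$$

Maximize over $v$, and use $n/(n-1)\le2$ and $s(2^s-1)\le(2s-1)!\le p!$. ∎

### A.7 Learned Fields and Finite Samples

*Proof of Theorem 6.1.* We construct one field whose residual has mean zero at every $x$. Let $T$ have density $2t$ on $[0,1]$, independently of $V$, and define

$$
g^*(x)=\mathbb E\,\nabla f(x+\varepsilon TV).
$$

This field is $C^1$. Applying (6) to the partial derivatives of $f$ gives

$$
\frac d{dt}\mathbb Ef(x+t\varepsilon y)=\frac{t\varepsilon^2}{n+2}\,\mathbb E\Delta f(x+t\varepsilon V).
$$

Integrating over $[0,1]$, we obtain

$$
\mathbb Ef(x+\varepsilon y)-f(x)=\frac{\varepsilon^2}{2(n+2)}\operatorname{tr}J_{g^*}(x).
$$

This says exactly that $\mathbb E\mathcal R_{g^*,x}(\varepsilon y)=0$.

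Since $V$ is symmetric, $|V|\le1$, $\mathbb ET^2=1/2$ and $\mathbb ET=2/3$, we have

$$
|g^*-\nabla f|\le\tfrac14L\varepsilon^2,\qquad\|J_{g^*}-\nabla^2f\|_{\rm op}\le\tfrac23L\varepsilon.
$$

The function $y\mapsto\mathcal R_{g^*,x}(\varepsilon y)$ is therefore Lipschitz with constant $(\frac12+\frac14+\frac23)L\varepsilon^3$. By (F1),

$$
\mathcal L(g)\le\mathcal L(g^*)+\eta\le\Big(\frac{17}{12}\Big)^2\frac{KL^2\varepsilon^6}{n+1}+\eta.
$$

Let $\bar g(x)=\mathbb E\nabla f(x+\varepsilon V)$, so that $|\bar g-\nabla f|\le L\varepsilon^2/2$. Parity and (6) give

$$
g(x)-\bar g(x)=\frac{n+2}\varepsilon\,\mathbb E\big[y\,\mathcal R_{g,x}(\varepsilon y)\big].
$$

Take the inner product with a unit vector and apply Cauchy–Schwarz. Since $W\ge1$, this yields

$$
\int|g-\bar g|^2d\rho\le\frac{n+2}{\varepsilon^2}\,\mathcal L(g).
$$

The triangle inequality finishes the proof, because $\frac12+\frac{17}{12}\sqrt{4/3}<3$. ∎

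*Proof of Theorem 6.2.* Let $\|\cdot\|_N$ be the unweighted empirical $L^2$ norm at the points $y_i=\tau_i/\varepsilon$. We bound it from below by the small-ball method (Koltchinskii and Mendelson 2015).

Each set $\{|Q|>t\}$, with $Q\in\mathcal P_p^+$, is a union of two positivity sets of functions in a fixed vector space of dimension $O(n^p)$. These sets thus form a class of VC dimension $D=O(n^p)$. By the theorem of Vapnik and Chervonenkis (1971), $C(D+\log(2/\beta))$ samples estimate all their probabilities to within $1/4$, except with probability $\beta/2$. By (F2), $U(|Q|>c\|Q\|)\ge3/4$ for $Q\neq0$. On this event,

$$
\|Q\|_N\ge c\|Q\|\qquad\text{for all }Q\in\mathcal P_p^+.
$$

For the centered remainder (3), independence and (F1) give $\mathbb E\exp(cnN\|r\|_N^2)\le2^N$. Markov's inequality yields $\|r\|_N\le C/\sqrt n$, except with probability $e^{-N}\le\beta/2$.

Neither event involves the weights or the errors. On their intersection, write the normalized fit of the noisy remainder as $a|y|^2+Q$. Contraction in the weighted empirical norm gives

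$$
\|Q\|_N\le\sqrt K\Big(\|r\|_N+\frac\delta{L\varepsilon^{p+1}}\Big).
$$

By (4), $|\nabla Q(0)|\le\sqrt{n+2}\,\|Q\|\le C\sqrt n\|Q\|_N$. Multiplying by $L\varepsilon^p$ proves the claim. ∎

### A.8 Convergence Analysis

**Corollary A.6.** *Let $f$ be bounded below and $(2,L)$-smooth on $\mathbb R^n$, with an $L_1$-Lipschitz gradient. Iterate $x_{k+1}=x_k-g^{(2)}_\varepsilon(x_k)/L_1$, choosing any weight of ratio at most $K$ at each step. After $T$ steps,*

$$
\min_{0\le k<T}|\nabla f(x_k)|\le\sqrt{\frac{2L_1(f(x_0)-\inf f)}T}+CK^{2/5}L\varepsilon^2.
$$

*Proof.* The descent lemma gives

$$
f(x_{k+1})\le f(x_k)-\frac{|\nabla f(x_k)|^2}{2L_1}+\frac{|g^{(2)}_\varepsilon(x_k)-\nabla f(x_k)|^2}{2L_1}.
$$

Sum over $k$, apply Theorem 4.1, and take square roots. ∎
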